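# A SHORT PROOF OF POTRA'S ERROR BOUNDS FOR NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Potra's semilocal convergence theorem for a class of Newton-like methods, with its upper and lower error bounds. The proof consists of three applications of one mean value inequality. The printed statement needs three repairs, each justified by a counterexample: we exclude the degenerate case $ac=1$, restrict the reuse of the auxiliary starting point $x_{-1}$, and correct a sign in the lower bound.

## 1. Introduction

Consider an equation $f(x)=0$, where $f$ maps a convex subset $D$ of a Banach space $X$ into a Banach space $Y$. Given a consistent approximation $\delta f$ of the derivative and two points $x_0,x_{-1}$, one can iterate

$$x_{n+1}=x_n-P_n^{-1}f(x_n),\qquad n=0,1,2,\ldots,\tag{1}$$

$$P_n\in\{\delta f(x_{p_n},x_{q_n}),\ \delta f(x_{q_n},x_{p_n})\},\tag{2}$$

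where the integers $p_n,q_n$ satisfy

$$q_0=-1,\qquad 0\le p_n\le n,\qquad -1\le q_n\le p_n.\tag{3}$$

This scheme includes Newton's method, the secant method, and the variants of Traub [10], Schmidt and Schwetlick [9] and Dennis [2] in which one operator serves for several steps. Potra [7], [8] analysed the whole class, with $(p_n)$ and $(q_n)$ nondecreasing. For related results see Yamamoto [11] and Argyros and Hilout [1].

Our purpose is to simplify the proof of Theorem 1 of [8]. That proof reaches its remainder estimate through a Lipschitz condition for $f'$, an integral representation of $f$ and a Taylor estimate. For the upper bound it then constructs an averaged derivative and inverts it by a second perturbation argument. We need none of these steps. The remainder estimate comes directly from the hypothesis, and only the operators $P_n$ are inverted. The induction carries a bound for the residual, so that both inequalities of the upper estimate follow from a single chain. The second of them is not verified in [8].

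The majorizing sequence and the remainder estimate itself are Potra's. The majorant technique goes back to Kantorovich (see Ortega [6]). The normalization and the induction on the residual are used for Newton's method by Ferreira and Svaiter [4], whose theorem has no a posteriori bounds. Inequality (16) is the familiar injectivity estimate from the inverse function theorem, and the device behind the lower bound goes back to Gragg and Tapia [5].

The theorem cannot be proved exactly as printed in [8], because it is false in three respects (Section 3). The version below covers all the particular methods discussed there. Its upper estimate is unchanged, and its lower estimate is the one that the argument in [8] actually yields.

## 2. Convergence and error estimates

**Definition 1** ([8]). Let $a>0$, $b\ge0$, $c\ge0$ satisfy $ac+2\sqrt{ab}\le1$, and put

$$d=\frac{\sqrt{(1-ac)^2-4ab}}{2a},\qquad t_{-1}=\frac{1+ac}{2a},\qquad t_0=\frac{1-ac}{2a}.$$

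We write $(f,x_0,x_{-1})\in C(a,b,c)$ when the following conditions hold.

$c_1$) The points $x_0,x_{-1}$ lie in the interior $\mathring D$ of $D$, the operator $f$ is Fréchet differentiable on $\mathring D$, and $\delta f$ maps $\mathring D\times\mathring D$ into $L(X,Y)$.

$c_2$) The operator $P_0$ of (2) has a bounded inverse, and

$$\|x_0-x_{-1}\|\le c,\qquad \|P_0^{-1}f(x_0)\|\le b,\tag{4}$$

$$\|P_0^{-1}(\delta f(x,y)-f'(z))\|\le a(\|x-z\|+\|y-z\|),\qquad x,y,z\in\mathring D.\tag{5}$$

$c_3$) The set $D_c$ of points of continuity of $f$ contains the closed ball $U$ with center $x_1$ and radius $t_0-b-d$.

When $n$ is understood we write $p,q$ for $p_n,q_n$. The majorizing sequence is

$$t_{n+1}=t_n-\frac{t_n^2-d^2}{\sigma_n},\qquad \sigma_n=t_p+t_q.\tag{6}$$

Thus $\sigma_0=2t_0+c=1/a$, $\ t_0^2-d^2=b/a$, and $U$ has radius $t_1-d$. The estimates are expressed in terms of

$$L_n(x,y)=\|x-x_p\|+\|y-x_p\|+\|x_p-x_q\|,$$

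$$s_n=\|x_{n+1}-x_n\|,\qquad R_{n+1}=L_n(x_n,x_{n+1})\,s_n,$$

$$\rho_n=t_0-\|x_n-x_0\|,\qquad m_n=\rho_p+\rho_q,\qquad \beta_n=\tfrac12\big(m_n+L_n(x_n,x_n)\big).$$

**Theorem 1.** *Let $(f,x_0,x_{-1})\in C(a,b,c)$ with $ac<1$, and suppose that*

$$\|P_0^{-1}(P_n-P_0)\|\le a\|x_{p_n}-x_0\|\qquad\text{whenever } q_n=-1.\tag{7}$$

*Then the iteration (1)–(3) is well defined and converges to a root $x^*\in U$ of $f$, and*

$$\|x_n-x^*\|\le\rho_n-\sqrt{\rho_n^2-R_n}\le t_n-d,\qquad n\ge1,\tag{8}$$

$$\|x_n-x^*\|\ge\sqrt{\beta_n^2+m_ns_n}-\beta_n,\qquad n\ge0.\tag{9}$$

The condition $ac<1$ is automatic if $b>0$. Condition (7) is automatic if $c=0$, or if $x_{-1}$ enters only through $P_0$.

We use two textbook facts.

- *Banach's lemma.* If $\|P-\sigma I\|\le\sigma-\tau$ with $\tau>0$, then $P$ is invertible and $\|P^{-1}\|\le1/\tau$.
- *The mean value inequality* [3, §8.5]. If $\phi:[0,1]\to X$ and $\psi:[0,1]\to\mathbb R$ are continuous and $\|\phi'\|\le\psi$ on $(0,1)$, then $\|\phi(1)-\phi(0)\|\le\int_0^1\psi$.

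**Proof.** Multiplying $f$ and $\delta f$ by $a^{-1}P_0^{-1}$ changes neither the iterates nor the roots. We may therefore assume that $Y=X$ and

$$P_0=\sigma_0I,\qquad\|f(x_0)\|\le t_0^2-d^2,\qquad\|f'(z)-P_n\|\le\|z-x_p\|+\|z-x_q\|.\tag{10}$$

Let $x\in\mathring D$ and $y\in D_c$. The open segment between them lies in $\mathring D$. On it $\|f'(z)-P_n\|\le L_n(z,z)$, and the mean of this convex function over the segment is at most $\frac12(L_n(x,x)+L_n(y,y))=L_n(x,y)$. The mean value inequality, applied to $f-P_n$, gives

$$\|f(y)-f(x)-P_n(y-x)\|\le L_n(x,y)\,\|y-x\|.\tag{11}$$

*Convergence.* Suppose $b>0$, so that $t_{-1}\ge t_0>d$. By (6),

$$t_{n+1}-d=(t_n-d)\Big(1-\frac{t_n+d}{\sigma_n}\Big).$$

Inductively $\sigma_n\ge2t_n>t_n+d$ and $d<t_{n+1}<t_n$. Since $t_n^2-d^2\le\sigma_0(t_n-t_{n+1})\to0$, the limit of $(t_n)$ is $d$. (If $b=0$, then $t_n=d>0$ for $n\ge0$. The argument below is the same, except that the iterates stay in $\mathring D$ because they all equal $x_0$.)

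We show by induction that $x_0,\dots,x_n$ exist, lie in $\mathring D$, and satisfy

$$\|x_i-x_j\|\le t_i-t_j\quad(-1\le i\le j\le n),\qquad\|f(x_n)\|\le t_n^2-d^2.\tag{12}$$

For $n=0$ this follows from (4) and (10). Assume it for $n$. Comparing $P_n$ and $P_0$ with $f'(x_0)$, we get

$$\|P_n-\sigma_0I\|\le\|x_p-x_0\|+\|x_q-x_0\|+c=\sigma_0-m_n.\tag{13}$$

If $q\ge0$, the right side is at most $\sigma_0-\sigma_n$ by (12). If $q=-1$, then (7) bounds the left side by $t_0-t_p=\sigma_0-\sigma_n$. So $P_n$ is invertible, and

$$s_n\le\|f(x_n)\|/\sigma_n\le t_n-t_{n+1}.$$

This extends the first part of (12) to $n+1$. In particular $\|x_{n+1}-x_1\|<t_1-d$, so $x_{n+1}\in\mathring D$. Since $f(x_n)+P_n(x_{n+1}-x_n)=0$, inequality (11) gives

$$\|f(x_{n+1})\|\le R_{n+1}\le(\sigma_n-t_n-t_{n+1})(t_n-t_{n+1})=t_{n+1}^2-d^2,\tag{14}$$

where the equality is (6). The induction is complete.

By (12), the sequence $(x_n)$ converges to a point $x^*$, with

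$$e_n:=\|x_n-x^*\|\le t_n-d\le t_n\le\rho_n.\tag{15}$$

Taking $n=1$ shows that $x^*\in U\subset D_c$. Hence $f(x^*)=\lim f(x_n)=0$.

*Upper bound.* Since $P_0=(2t_0+c)I$, inequality (11) with index $0$ yields

$$\|f(x)-f(y)\|\ge(2t_0-\|x-x_0\|-\|y-x_0\|)\,\|x-y\|.\tag{16}$$

Take $x=x_n$ and $y=x^*$, and put $\varphi(r)=r(2\rho_n-r)$. Using $\|x^*-x_0\|\le\|x_n-x_0\|+e_n$, then (14), then $t_n\le\rho_n$, we obtain

$$\varphi(e_n)\le\|f(x_n)\|\le R_n\le t_n^2-d^2\le\varphi(t_n-d).$$

By (15), both $e_n$ and $t_n-d$ lie in $[0,\rho_n]$. There $\varphi$ is increasing, with inverse $R\mapsto\rho_n-\sqrt{\rho_n^2-R}$. Applying this inverse to the chain gives (8).

*Lower bound.* For $x=x_n$ and $y=x^*$, the left side of (11) is $\|P_n(x_{n+1}-x^*)\|$. If $m_n\ge0$, then (13) and (11) give

$$m_n(s_n-e_n)\le m_ne_{n+1}\le\|P_n(x_{n+1}-x^*)\|\le\big(L_n(x_n,x_n)+e_n\big)e_n.$$

Thus $e_n^2+2\beta_ne_n\ge m_ns_n$. As $\beta_n\ge\rho_p\ge t_n>0$, this is (9). If $m_n<0$, then $q=-1$ and $-m_ns_n\le\sigma_ns_n\le t_n^2\le\beta_n^2$, so the right side of (9) is real and nonpositive. □

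Uniqueness, which in [8] requires a separate argument with an infinite product when $d=0$, also follows from (16).

**Corollary.** *Under the hypotheses of Theorem 1, let $y\in D_c$ be a root of $f$. If $\|y-x_0\|<t_0+d$, or if $d=0$ and $\|y-x_0\|\le t_0$, then $y=x^*$.*

**Proof.** Put $\rho=t_0-\|y-x_0\|$. By (12) and (16),

$$\|x_n-y\|\le\frac{t_n^2-d^2}{t_n+\rho}.$$

The right side tends to $0$ if $\rho>-d$, and it equals $t_n\to0$ if $\rho=d=0$. □

As observed in [8], the bounds (8) are attained by $f(x)=x^2-d^2$ with $x_{-1}=t_{-1}$, $x_0=t_0$. We now show that for the secant method (9) cannot be improved either.

**Proposition 1.** *Let $a,b,c>0$ satisfy $ac+2\sqrt{ab}\le1$, and let $p_k=k$, $q_k=k-1$ for all $k$. For each $n\ge1$ there is a triplet in $C(a,b,c)$ for which (9) is an equality at step $n$.*

**Proof.** Put $u=t_n$ and $v=t_{n-1}$. Define $f\in C^1(\mathbb R)$ by

$$f(v)=v^2-d^2,\qquad f'(z)=u+v+|z-u|+|z-v|.$$

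Then $f$ is increasing, $f'$ is $2$-Lipschitz, and $f(x)=x^2-d^2$ for $x\ge v$. Let $\delta f$ be the ordinary divided difference, except that $\delta f(u,v)=\delta f(v,u)=u+v$. Take $x_{-1}=t_{-1}$ and $x_0=t_0$.

We have $P_0=1/a$, conditions (4) and (5) hold, and $x_k=t_k$ for $k\le n$. By the equality in (14),

$$f(u)=u^2-d^2-(v-u)^2=(t_{n-2}-v)(v-u)>0.$$

Hence $x^*=u-e_n$, and integrating $f'$ gives $f(u)=e_n^2+2ve_n$. Since $m_n=u+v=P_n$ and $\beta_n=v$, this reads $m_ns_n=e_n^2+2\beta_ne_n$. □

## 3. Comments

We first check condition (7) for the usual methods, and then justify the three departures from the statement in [8].

$a_1$) Condition (7) is trivial when $P_n=P_0$ for every $n$ with $q_n=-1$. This covers the secant method, the simplified secant method, and the procedures of Traub and Dennis, in which $P_0$ is kept until the first update. If $c=0$, then $x_{-1}=x_0$ and $P_0=f'(x_0)$, so (7) follows from (5). This covers Newton's method and its variants with a frozen derivative.

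$a_2$) *Condition (7) cannot be omitted.* Take $f(x)=x$ on $\mathbb R$, with $x_{-1}=\frac54$ and $x_0=\frac14$. Let $\delta f=1$ except for

$$P_0=\delta f(\tfrac14,\tfrac54)=2,\qquad\delta f(\tfrac18,\tfrac54)=\delta f(\tfrac54,\tfrac18)=0.$$

Since $|\delta f(x,y)-1|\le|x-y|$, the triplet belongs to $C(\frac12,\frac18,1)$. We have $x_1=\frac18$. For the admissible indices $p_1=1$, $q_1=-1$, both choices of $P_1$ vanish, so $x_2$ does not exist. The induction in [8] uses $\|x_q-x_0\|\le t_0-t_q$, which fails for $q=-1$ when $c>0$.

$a_3$) *The sign in the lower bound.* Formula (12) of [8] is our (9) with $\beta_n$ replaced by

$$\beta_n'=\tfrac12\big(m_n-L_n(x_n,x_n)\big),$$

although the inequality from which it is deduced there gives $\beta_n$. The two agree for Newton's method, where $L_n(x_n,x_n)=0$.

In general the printed bound is false. Apply the secant method to $f(x)=x^2-1$, with $\delta f(x,y)=x+y$ and $x_{-1}=x_0=\frac45$. The triplet belongs to $C(\frac58,\frac9{40},0)$, and

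$$x_1=\tfrac{41}{40},\qquad s_1=\tfrac{81}{2920},\qquad m_1=\tfrac{11}{8},\qquad\beta_1'=\tfrac{23}{40}.$$

The printed bound asserts that $|x_1-1|\ge0.032\ldots$, whereas $|x_1-1|=0.025$. Proposition 1 provides a counterexample at any prescribed step $n\ge1$.

$a_4$) *The case $ac=1$.* Here $b=0$, so $x_0$ is already a root. Moreover $t_0=d=0$, and (6) becomes $0/0$ as soon as $q_n\ge0$. The iteration may also be undefined: for $f(x)=x^2$, $\delta f(x,y)=x+y$, $x_0=0$ and $x_{-1}=1$, the triplet belongs to $C(1,0,1)$, and the secant method has $P_1=0$.

## REFERENCES

[1] Argyros, I.K. and Hilout, S. "Weaker convergence conditions for the secant method", Appl. Math. 59 (2014), 265–284.

[2] Dennis, J.E. "Toward a unified convergence theory for Newton-like methods". In *Nonlinear Functional Analysis and Applications*, L.B. Rall, Ed. (New York: Academic Press, 1971), 425–472.

[3] Dieudonné, J. *Foundations of Modern Analysis* (New York: Academic Press, 1960).

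[4] Ferreira, O.P. and Svaiter, B.F. "Kantorovich's theorem on Newton's method", arXiv:1209.5704.

[5] Gragg, W.B. and Tapia, R.A. "Optimal error bounds for the Newton-Kantorovich theorem", SIAM J. Numer. Anal. 11 (1974), 10–13.

[6] Ortega, J.M. "The Newton-Kantorovich theorem", Amer. Math. Monthly 75 (1968), 658–660.

[7] Potra, F.-A. "On the convergence of a class of Newton-like methods". In *Iterative Solution of Nonlinear Systems of Equations*, Lecture Notes in Mathematics 953 (New York: Springer-Verlag, 1982).

[8] Potra, F.-A. "Sharp error bounds for a class of Newton-like methods", Libertas Mathematica 5 (1985), 71–84.

[9] Schmidt, J.W. and Schwetlick, H. "Ableitungsfreie Verfahren mit höherer Konvergenzgeschwindigkeit", Computing 3 (1968), 215–226.

[10] Traub, J.F. *Iterative Methods for the Solution of Equations* (Englewood Cliffs, New Jersey: Prentice Hall, 1964).

[11] Yamamoto, T. "A convergence theorem for Newton-like methods in Banach spaces", Technical Summary Report 2904, Mathematics Research Center, University of Wisconsin, Madison, 1986.
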